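# On the Demand-by-Demand Performance of Random Caching and Coded Multicasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holding $m$ files is connected by a shared link to $n$ users with equal caches. In random popularity-based (RAP) caching, each user stores a random fraction of every file, prescribed by a common caching distribution, and delivery is by coloring a conflict graph. This family is known to contain an order-optimal scheme for i.i.d. requests. We ask whether it can imitate every other scheme on every demand. We show that it can, in the limit of large files, once the rate of the other scheme is averaged over the permutations of the users. Given any scheme, with arbitrary coded placement, a single caching distribution with the same cache size achieves at most 8 times this averaged rate on every demand. Each user may request any subset of the library. Hence a suitable caching distribution is within a factor 8 of the minimum expected rate under every exchangeable demand law, however correlated. Distributions with a bounded number of levels do not have this property: Random LFU can lose a factor of order $\sqrt m$.

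## I. Introduction

Caches at the network edge are filled long before they are used, and one placement must then serve many kinds of traffic. Requests may be correlated, some users may be idle, and others may ask for many files at once. Order-optimality results usually fix one request model and tailor both the placement and the converse to it.

In [3], [4], Maddah-Ali and Niesen introduced coded caching on the shared link and gave order-optimal centralized and decentralized schemes for worst-case demands. Yu *et al.* [5] reduced the gap to about 2, for the peak rate and for uniformly popular files.

In [1], [2], Ji *et al.* introduced RAP caching, which combines a random placement governed by a *caching distribution* with chromatic number index coding. They proved order optimality for i.i.d. Zipf requests using only Random LFU, the special case in which the caching distribution is uniform on its support. Nonuniform popularity was studied independently in [6], and Zhang *et al.* [7] obtained a constant gap for i.i.d. requests with any popularity. Deng and Dong optimized uncoded placements for particular delivery schemes [8], [9]. Hachem *et al.* [10] proved order optimality in a multi-level popularity model, and multiple random requests per user were treated in [11].

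A different line of work shows that one placement can be optimal in several situations at once: for all demand types [12], all profiles of users per cache [13], or all numbers of active users [14]. These results compare only with uncoded placements, and their criteria treat all files alike.

This leaves open how powerful the whole family of [1] is. *Given an arbitrary scheme, is there one caching distribution that does nearly as well on every individual demand?* A common caching distribution cannot favor particular users, so we average the rate of the given scheme over which user makes which request. We do not average over files, and we assume no law for the demands.

With this convention, and for large files, the answer is yes. The loss is a factor of at most 8 for arbitrary request sets, with no additive term and no extra memory (Theorem 1). With at most one request per user, we also obtain a factor 4 plus one file, together with an outage guarantee (Theorem 2). For every exchangeable demand law, an order-optimal caching distribution solves a convex program (Theorem 3). Finally, no bounded number of caching levels suffices for all such laws (Theorem 4). To our knowledge, neither the demand-by-demand comparison with coded placements nor a constant gap for all exchangeable laws has appeared before. In the symmetric models of [5], the constant obtained there remains better than ours.

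The closest converse is that of [10], which uses a subset entropy inequality to combine cuts of different sizes for different popularity levels. There the levels are part of the request model. Here they are extracted from the entropies of the competing placement, which is why one choice works for all demands. Several ingredients are borrowed. The extraction resembles the principal partition of a polymatroid [17]. Han's inequality [15] is telescoped as in multilevel diversity coding [16]. The successive decoding bound follows [5], the layered delivery adapts [4], [13], and users are selected by the greedy rule for coverage problems [18]. All proofs are in the appendices.

## II. Network Model and Problem Formulation

The library $\mathcal F=\{1,\dots,m\}$ consists of independent uniform files $W_f$ of $F$ bits. User $u\in\{1,\dots,n\}$ stores $Z_u$, an arbitrary function of the library with at most $MF$ bits, where $0<M\le m$. All functions may depend on a random seed that is independent of the library and known to everyone.

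A *demand* is a list $\mathbf d=(D_1,\dots,D_n)$ of subsets of $\mathcal F$, which may overlap or be empty. It has *single requests* if $|D_u|\le1$ for all $u$. Given $\mathbf d$, the server broadcasts a variable-length codeword without error. From the codeword, $Z_u$ and $\mathbf d$, each user $u$ must decode the files in $D_u$.

A *scheme* is a sequence of such codes with $F\to\infty$ and vanishing error probability on every demand. Its rate $R(\mathbf d)$ is the limit of the expected codeword length divided by $F$. Passing to a subsequence, we assume that these limits exist. A scheme designed for only some demands is extended to the others by sending the requested files uncoded.

For a permutation $\pi$, let $\mathbf d^\pi$ be the demand in which user $\pi(u)$ requests $D_u$, and put
$$\bar R(\mathbf d)=\frac1{n!}\sum_\pi R(\mathbf d^\pi).$$
If the scheme treats all users alike, then $\bar R=R$.

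A law $\mu$ on demands is *exchangeable* if it is invariant under permutations of the users. In that case $\mathbb E\bar R(\mathbf d)=\mathbb ER(\mathbf d)$. We write $R^*(\mu)$ for the infimum of $\mathbb ER(\mathbf d)$ over all schemes. The model of [1] is the case of one i.i.d. request per user.

## III. Achievable Scheme

### A. Caching Placement Scheme

A *caching vector* is a vector $\mathbf x\in[0,1]^m$ with $\sum_fx_f\le M$. Each file is split into $B$ packets. Each user stores $\lfloor x_fB\rfloor$ packets of file $f$, chosen uniformly at random and independently across users and files.

This is the placement of [1] with caching distribution $p_f=x_f/M$. Unused memory can be filled without increasing any of our upper bounds. We use the name RAP for every choice of $\mathbf x$. Random LFU has only one positive value among the $x_f$.

### B. Coded Multicast Delivery

The conflict graph of [1] has a vertex for each pair consisting of a user and a packet that this user requests and has not cached. Two vertices are nonadjacent if they carry the same packet, or if each of the two users has cached the other's packet. For each class of a proper coloring, the server sends the sum of the distinct packets in that class. The resulting rate is $\chi/B$, where $\chi$ is the chromatic number.

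### C. Achievable Rate

We send a set $C$ of files by naive multicasting and code across all the others. Define
$$r(\mathbf x,\mathbf d)=\min_{C\subseteq\mathcal F}\Big\{|C|+\int_0^\infty\max_uV_u(t)\,dt\Big\},\qquad V_u(t)=\sum_{\substack{f\in D_u\setminus C\\ tx_f<1}}(1-x_f).\tag{1}$$

**Lemma 1.** For every caching vector $\mathbf x$, demand $\mathbf d$ and $\varepsilon>0$, we have $\chi/B\le r(\mathbf x,\mathbf d)+\varepsilon$ with probability tending to one as $B\to\infty$. □

Since $\chi/B$ is bounded, RAP is a scheme with rate at most $r(\mathbf x,\mathbf d)$. For single requests, if every requested file outside $C$ has $x_f\ge y>0$, then (1) gives
$$r(\mathbf x,\mathbf d)\le|C|+\frac{1-y}{y}.\tag{2}$$

## IV. Order Optimality

**Definition 1.** A caching vector $\mathbf x$ *$\kappa$-dominates* a scheme if $r(\mathbf x,\mathbf d)\le\kappa\bar R(\mathbf d)$ for every demand $\mathbf d$. ◊

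**Theorem 1.** For all $n$, $m$ and $M$, every scheme is 8-dominated by some caching vector. □

The vector is computed from the placement of the scheme alone. It therefore gives a guarantee under all exchangeable laws simultaneously.

**Corollary 1.** Let $\mathbf x$ be given by Theorem 1. For every exchangeable law $\mu$ and every nondecreasing convex function $\varphi$,
$$\mathbb E\,\varphi\big(r(\mathbf x,\mathbf d)/8\big)\le\mathbb E\,\varphi\big(R(\mathbf d)\big).$$
In particular, $R^*(\mu)\le\inf_{\mathbf x}\mathbb E\,r(\mathbf x,\mathbf d)\le8R^*(\mu)$. □

Indeed, Jensen's inequality bounds $\varphi(\bar R(\mathbf d))$ by the average of $\varphi(R(\mathbf d^\pi))$, and each $\mathbf d^\pi$ has law $\mu$.

Next we consider single requests. Here we can also compare outage probabilities, even against schemes that treat users differently.

**Theorem 2.** For every scheme there is a caching vector $\mathbf x$ such that
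$$r(\mathbf x,\mathbf d)\le4\bar R(\mathbf d)+1$$
for every demand with single requests. For the same $\mathbf x$, every exchangeable law on such demands, and every $c\ge0$,
$$\mathbb P\big(r(\mathbf x,\mathbf d)>8c+1\big)\le3\,\mathbb P\big(R(\mathbf d)>c\big).\qquad\square$$

To design a placement, one does not need a good scheme to imitate. Given an ordering of the sets $D_1,\dots,D_n$, let $\tau(f)$ be the position of the first set that contains $f$. Define
$$\Gamma(\mathbf x,\mathbf d)=\max_{\text{orderings}}\ \sum_{f\in\bigcup_uD_u}\big(1-\tau(f)x_f\big)^+ .$$
This function is convex and piecewise linear in $\mathbf x$.

**Theorem 3.** Let $\mu$ be exchangeable. Let $\hat{\mathbf x}$ minimize $\mathbb E\,\Gamma(\mathbf x,\mathbf d)$ over caching vectors, and let $\gamma$ be the minimum. Then
$$\gamma/6\le R^*(\mu)\le\mathbb E\,r(\hat{\mathbf x},\mathbf d)\le8\gamma.\qquad\square$$

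For i.i.d. single requests, two or three groups of files suffice for order optimality [7]. This fails for correlated single requests.

**Theorem 4.** For every $\ell\ge1$ there are networks with $n=m$ arbitrarily large, and exchangeable laws $\mu$ with exactly one request per user, having the following property. Every RAP placement with at most $\ell$ distinct positive values $x_f$ has, under any delivery scheme, expected rate at least
$$\frac{m^{1/(\ell+1)}}{16(\ell+1)^2}\,R^*(\mu).$$
For Random LFU the factor is $\sqrt m/64$. □

## V. Discussions

Because request sets are arbitrary, Corollary 1 covers several models that are usually analyzed separately, provided that the law is exchangeable across caches. Empty sets model inactive users. Large sets model multiple requests, or a cache shared by many users. Files of different commensurate sizes, partially viewed videos, and files with common parts can be modeled as sets of unit blocks, with a caching fraction for each block. Theorem 1 also bounds the peak rate over any permutation-invariant set of demands.

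The average over users cannot be removed. Take $m=n\ge2$ and $M=1$. If user $u$ stores file $u$, the demand $D_u=\{u\}$ has rate zero, which no common caching vector achieves.

The constant in Theorem 1 cannot be below $3/2$, even with minimum colorings. Take $n=m=2$ and $M=1$, and let the users request different files. The centralized scheme of [3] has rate $1/2$. Under RAP, the vertices of one user form a clique together with those vertices of the other user whose packets the first has not cached. The two such cliques have normalized sizes tending to $(1-x_1)+(1-x_2)^2$ and $(1-x_2)+(1-x_1)^2$. Their mean is at least $3/4$ when $x_1+x_2\le1$.

We have not determined the best constant. The colorings in our proofs are explicit, but, as in [1], the number of packets tends to infinity with the network fixed.

## Appendix A: Proof of Lemma 1

Fix a minimizer $C$ in (1). Give each packet of each file in $C$ its own color, which uses at most $|C|B$ colors.

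Every other requested file has $x_f>0$, since the integral is finite. Files with $x_f=1$ produce no vertices and are ignored. Let $y_1<\dots<y_J$ be the values of $x_f$ on the remaining requested files. Put $\Lambda_0=0$ and
$$\Lambda_j=\max_u\sum_{f\in D_u\setminus C:\ x_f\le y_j}(1-x_f).$$
Summation by parts shows that the integral in (1) equals $\sum_j(\Lambda_j-\Lambda_{j-1})/y_j$.

For each user $u$, lay its remaining files consecutively on $[0,\infty)$ as intervals of length $1-x_f$, in increasing order of $x_f$. Let $\beta_{u,f,j}$ be the fraction of the interval of $f$ that lies in $[\Lambda_{j-1},\Lambda_j]$. A file with $x_f=y_i$ lies inside $[0,\Lambda_i]$. Hence $\sum_j\beta_{u,f,j}=1$, and $\beta_{u,f,j}>0$ only if $y_j\le x_f$. Moreover,
$$\sum_f\beta_{u,f,j}(1-x_f)\le\Lambda_j-\Lambda_{j-1}.\tag{3}$$

We label the vertices at random, independently given the caches. A vertex of user $u$ and file $f$ chooses $j$ with probability $\beta_{u,f,j}$. It then retains each user that has cached its packet, independently with probability $y_j/x_f$. Its label is $(j,S)$, where $S$ consists of $u$ and the retained users.

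Two vertices with the same label and different users are nonadjacent. A label therefore needs only as many colors as the largest number of its vertices that belong to one user.

For $u\in S$, the number of vertices of $u$ with label $(j,S)$, divided by $B$, converges in probability to
$$y_j^{|S|-1}(1-y_j)^{n-|S|}\sum_f\beta_{u,f,j}(1-x_f).$$
This follows from Chebyshev's inequality, since the indicators of distinct packets have covariance $O(1/B)$. Finally,
$$\sum_{S\ne\emptyset}y^{|S|-1}(1-y)^{n-|S|}\le\frac1y .$$
By (3), all labels together need at most $B\sum_j(\Lambda_j-\Lambda_{j-1})/y_j+\varepsilon B$ colors with probability tending to one. ∎

## Appendix B: Extracting a Caching Vector from a Scheme

In this appendix, $H$ and $I$ denote limits of entropies and mutual informations, conditioned on the seed and divided by $F$. Only finitely many are involved, so all the limits exist along a subsequence. We have $H(W_E)=|E|$ and $H(Z_u)\le M$. The codeword $X$ for a demand $\mathbf d$ satisfies $H(X)\le R(\mathbf d)$, and Fano's inequality gives $H(W_{D_u}\mid X,Z_u)=0$.

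Fix thresholds $1=a_0>a_1>\dots>a_n>0$. For $x\in[0,1]$, let the *deadline* $\sigma(x)$ be the least $s\in\{1,\dots,n\}$ with $a_s\le x$, and let $\sigma(x)=n$ if there is none. Define the *weight*
$$w(x)=1-\sigma(x)\max\{x,a_n\}.$$
Given a caching vector, write $\sigma_f=\sigma(x_f)$ and $w(E)=\sum_{f\in E}w(x_f)$.

**Lemma 2.** For every scheme there is a caching vector $\mathbf x$ with the following property. Let $v\in[0,1]$, $E\subseteq\{f:x_f=v\}$ and $A=\{f:x_f>v\}$. Then the average of $H(W_E\mid Z_S,W_A)$ over all sets $S$ of $\sigma(v)$ users is at least $w(E)$. □

*Proof.* Let $g_s(A)$ be the average of $H(Z_S\mid W_A)$ over all sets $S$ of $s$ users. Han's inequality [15] states that $g_s(A)/s$ is nonincreasing in $s$. For $E$ disjoint from $A$, put
$$I_s(E\mid A)=g_s(A)-g_s(A\cup E).$$
This is the average of $I(Z_S;W_E\mid W_A)$. Hence the average of $H(W_E\mid Z_S,W_A)$ equals $|E|-I_s(E\mid A)$.

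For $y\in(a_n,1]$, let $s(y)$ be the integer $s$ with $a_s<y\le a_{s-1}$. Start from $A_0=\emptyset$ and $y_0=1$. At step $j\ge1$, call $y\in(a_n,y_{j-1}]$ *feasible* if some nonempty set $E$ disjoint from $A_{j-1}$ satisfies
$$I_{s(y)}(E\mid A_{j-1})\ge y\,s(y)\,|E|.$$
If no value is feasible, stop and set $x_f=0$ outside $A_{j-1}$. Otherwise there is a largest feasible value $y_j$, because there are finitely many pairs $(s,E)$ and each interval $(a_s,a_{s-1}]$ contains its right endpoint. Choose a corresponding set $P_j$, set $x_f=y_j$ on it, and let $A_j=A_{j-1}\cup P_j$. The procedure ends because $A_j$ grows strictly.

*The memory constraint.* The $y_j$ are nonincreasing, so the integers $s_j=s(y_j)$ are nondecreasing. Put $s_0=1$. Feasibility and Han's inequality give
$$y_j|P_j|\le\frac{g_{s_j}(A_{j-1})}{s_j}-\frac{g_{s_j}(A_j)}{s_j}\le\frac{g_{s_{j-1}}(A_{j-1})}{s_{j-1}}-\frac{g_{s_j}(A_j)}{s_j}.$$
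Summing over $j$ yields $\sum_fx_f\le g_1(\emptyset)\le M$.

*The entropy bound.* Let $y\in(a_n,1]$, and let $j\ge0$ be the last index with $y_j\ge y$. Then $A_j=\{f:x_f\ge y\}$, and $y$ is not feasible at step $j+1$. Thus
$$I_{s(y)}\big(E\mid\{f:x_f\ge y\}\big)\le y\,s(y)\,|E|\quad\text{for all }E\subseteq\{f:x_f<y\}.\tag{4}$$

Every value $v$ taken by $\mathbf x$ lies in $\{0\}\cup(a_n,1]$. If $v<1$, let $y$ decrease to $\max\{v,a_n\}$ in (4). Eventually $s(y)=\sigma(v)$ and $\{f:x_f\ge y\}=A$. The limit gives $I_{\sigma(v)}(E\mid A)\le(1-w(v))|E|$, as required. If $v=1$, then $w(v)=0$ and there is nothing to prove. ∎

For an ordering of the request sets, call a requested file *on time* if $\tau(f)\le\sigma_f$.

**Lemma 3.** Let $\mathbf x$ be given by Lemma 2. Fix a demand $\mathbf d$, an ordering, and a set $E$ of files that are on time. There are numbers $Y_\pi\in[0,|E|]$ such that $R(\mathbf d^\pi)\ge Y_\pi$ for every $\pi$, and whose average is at least $w(E)$. In particular, $\bar R(\mathbf d)\ge w(E)$. □

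*Proof.* Relabel the request sets so that the ordering is $D_1,\dots,D_n$. Let $v_1>\dots>v_J$ be the values of $\mathbf x$. Fix $\pi$, let $X$ be the codeword for $\mathbf d^\pi$, and put
$$E_j=\{f\in E:x_f=v_j\},\qquad T_j=\big(Z_{\pi(1)},\dots,Z_{\pi(\sigma(v_j))},\,W_{\{f:\,x_f>v_j\}}\big).$$
Let $T_{J+1}$ be the whole library.

The deadlines $\sigma(v_j)$ are nondecreasing in $j$, so $T_{j+1}$ determines $(T_j,W_{E_j})$. The files of $E_j$ are on time, so $H(W_{E_j}\mid X,T_j)=0$. Therefore
$$H(X\mid T_j)=I(X;W_{E_j}\mid T_j)+H(X\mid T_j,W_{E_j})\ge H(W_{E_j}\mid T_j)+H(X\mid T_{j+1}).$$
Summing over $j$ gives
$$R(\mathbf d^\pi)\ge Y_\pi:=\sum_jH(W_{E_j}\mid T_j),$$
and clearly $0\le Y_\pi\le|E|$. When $\pi$ is uniform, $\{\pi(1),\dots,\pi(s)\}$ is a uniform set of $s$ users. By Lemma 2, the average of the $j$th term is at least $w(E_j)$. ∎

## Appendix C: Proofs of Theorems 1 and 3

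Take $a_s=1/(4s)$ for $1\le s\le n$. Then $\sigma(x)=\min\{n,\lceil1/(4x)\rceil\}$, with $\sigma(0)=n$. We claim that
$$1-x\le\tfrac32w(x)\quad(0\le x\le1),\qquad w(x)\ge\tfrac12\quad(0\le x\le\tfrac12).\tag{5}$$
If $x<a_n$, then $w(x)=3/4$. If $x\ge a_n$ and $\sigma(x)=1$, then $w(x)=1-x$. Both claims hold in these cases. In the remaining case, $\sigma=\sigma(x)\ge2$, $w(x)=1-\sigma x$ and $x<1/(4\sigma-4)$. Hence $(3\sigma-2)x\le1$ and $\sigma x\le1/2$, which are the two claims.

Let $G(\mathbf x,\mathbf d)$ be the maximum, over all orderings, of the total weight of the files that are on time.

**Lemma 4.** For every caching vector and every demand, $r\le8G$ and $G\le\Gamma\le6G$. □

*Proof.* We construct an ordering greedily, starting with all files unmarked. At step $k=1,\dots,n$, select a user not selected before whose unmarked requested files with $\sigma_f\ge k$ have the largest total weight. Call this weight $L_k$, and mark those files. Every marked file is on time, so
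$$\sum_kL_k\le G.$$

Let $C$ be the set of marked files with $x_f\le1/2$. By (5),
$$|C|\le2\sum_kL_k.\tag{6}$$

We next show that, for all $u$ and $k$,
$$w\big(\{f\in D_u\setminus C:\sigma_f\ge k\}\big)\le L_k.\tag{7}$$
For $k=1$ this holds because $L_1=\max_uw(D_u)$. For $k\ge2$, the files in (7) have $x_f<1/4$ and lie outside $C$, so they are never marked. If $u$ was selected before step $k$, there are no such files. Otherwise $u$ was a candidate at step $k$, and (7) follows from the greedy choice.

Every requested file with $\sigma_f=n$ is eventually marked. Thus a requested file outside $C$ has $x_f>1/2$ or $\sigma_f<n$, and in both cases $1/x_f\le4\sigma_f$. It follows that $V_u(t)=0$ for $t\ge4n$. It also follows that, for $4(k-1)\le t<4k$, every file counted in $V_u(t)$ has $\sigma_f\ge k$. By (5) and (7), $V_u(t)\le\frac32L_k$ on this interval. Together with (6), this gives
$$r\le2\sum_kL_k+4\cdot\tfrac32\sum_kL_k\le8G.$$

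A file that is on time satisfies $w(x_f)\le1-\tau(f)x_f$, so $G\le\Gamma$.

For the last inequality, fix an ordering that attains $\Gamma$. For $i=1,\dots,4$, form a new ordering that begins with the sets in positions $i,i+4,i+8,\dots$. A file with $\tau(f)x_f<1$ appears, in one of these four orderings, at a position at most $\lceil\tau(f)/4\rceil\le\sigma_f$. It is therefore on time in that ordering. Its contribution to $\Gamma$ is at most $1-x_f\le\frac32w(x_f)$. Hence $\Gamma\le4\cdot\frac32G=6G$. ∎

*Proof of Theorem 1.* Take $\mathbf x$ from Lemma 2. Lemma 3 gives $G(\mathbf x,\mathbf d)\le\bar R(\mathbf d)$ for every demand. Lemma 4 then gives $r(\mathbf x,\mathbf d)\le8\bar R(\mathbf d)$. ∎

*Proof of Theorem 3.* For any scheme, the same $\mathbf x$ satisfies
$$\gamma\le\mathbb E\,\Gamma(\mathbf x,\mathbf d)\le6\,\mathbb E\,G(\mathbf x,\mathbf d)\le6\,\mathbb E\,R(\mathbf d).$$
Taking the infimum over schemes proves the first inequality. The second follows from Lemma 1, and the third from $r\le8G\le8\Gamma$. ∎

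## Appendix D: Proof of Theorem 2

Take $a_s=1/(2s+2)$ for $1\le s\le n$, and let $\mathbf x$ be given by Lemma 2. Again $w(x)\ge1/2$ whenever $x\le1/2$. This is immediate if $\sigma(x)=1$. If $\sigma=\sigma(x)\ge2$, it follows from $\max\{x,a_n\}<a_{\sigma-1}=1/(2\sigma)$.

Fix a demand with single requests, and let $D'$ be the set of requested files with $x_f\le1/2$. Let $E\subseteq D'$ be a largest set whose files can be given distinct positions in $\{1,\dots,n\}$, each no later than its deadline. Put $\nu=|E|$. The admissible positions of each file form an initial segment, so König's matching theorem gives
$$\nu=\min_{0\le t\le n}\Big(t+|\{f\in D':\sigma_f>t\}|\Big).$$
The value at $t=0$ is $|D'|\le n$, so some minimizer has $t<n$.

For this $t$, put $C=\{f\in D':\sigma_f>t\}$. Every other requested file has $x_f\ge1/(2t+2)$. By (2),
$$r(\mathbf x,\mathbf d)\le|C|+2t+1\le2\nu+1.\tag{8}$$

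Distinct files have distinct requesters, so some ordering puts all of $E$ on time. Lemma 3 gives $\bar R(\mathbf d)\ge\nu/2$. With (8), this proves the first claim.

Now suppose that $r(\mathbf x,\mathbf d)>8c+1$. Then $\nu>4c$ by (8). The numbers $Y_\pi$ lie in $[0,\nu]$ and have mean at least $\nu/2$. If a fraction $p$ of them are at least $\nu/4$, then
$$\nu/2\le p\nu+(1-p)\nu/4,$$
so $p\ge1/3$. Thus $R(\mathbf d^\pi)>c$ for at least one third of the permutations. Taking expectations under an exchangeable law proves the second claim. ∎

## Appendix E: Proof of Theorem 4

Let $K$ be a positive multiple of $2(\ell+1)$. The library consists of groups $\mathcal F_0,\dots,\mathcal F_\ell$ with $|\mathcal F_j|=2K^{j+1}$. Put $n=m$ and $M=(\ell+1)K$. Since $m\le4K^{\ell+1}$, we have $m^{1/(\ell+1)}\le2K$.

The law $\mu$ first chooses $j$ with probability $\lambda K^{-j}$, where $\lambda$ is the normalizing constant. It then assigns requests by a uniformly random surjection from the users onto $\mathcal F_j$. This law is exchangeable.

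The vector equal to $1/(2K^j)$ on $\mathcal F_j$ is a caching vector. By (2), its rate is at most $2K^j$ when group $j$ is chosen. Hence
$$R^*(\mu)\le2\lambda(\ell+1).\tag{9}$$

Now let $\mathbf x$ be any caching vector with at most $\ell$ distinct positive values. Let $y_j$ be its $K^{j+1}$-th smallest entry on $\mathcal F_j$. At least $K^{j+1}$ entries are no smaller than $y_j$, so the memory constraint gives $y_j\le(\ell+1)K^{-j}$. Among the $\ell+1$ numbers $y_j$, either one is zero or two coincide. In both cases there is an index $j$ with
$$y_j\le(\ell+1)K^{-j-1}.$$

Put $s=K^{j+1}/(2\ell+2)$, so that $sy_j\le1/2$. Whenever group $j$ is chosen, some $s$ users request the $s$ least cached files of $\mathcal F_j$. Together, their caches hold at most $s^2y_jF\le sF/2$ bits of these files. Even if all other files are revealed to them, any delivery scheme needs rate at least $s/2$.

The expected rate is therefore at least $\lambda K^{-j}s/2=\lambda K/(4\ell+4)$. By (9), this is at least
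$$\frac{K}{8(\ell+1)^2}\,R^*(\mu)\ \ge\ \frac{m^{1/(\ell+1)}}{16(\ell+1)^2}\,R^*(\mu).\qquad∎$$
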